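# Exact Stability and Accuracy of Tree Backup and Retrace with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree Backup and Retrace cut their eligibility traces in order to learn off-policy with bounded variance. Both can diverge with linear function approximation, but it has not been known when this happens, or how accurate their solutions are otherwise. We answer both questions exactly, in the worst case over environments and features, for every per-decision trace of finite variance and every class of policies with bounded ratios. Tree Backup($\lambda$) can diverge *on-policy*, and the threshold is $\lambda^2+4\gamma^2=4$. Retrace(1) tolerates a policy mismatch of order $1-\gamma$, whereas unclipped importance sampling tolerates order $\sqrt{1-\gamma}$ and has finite variance there. Past these thresholds, the convergent gradient versions of the algorithms have unbounded approximation factors. We then show that one scalar weight in the trace repairs Retrace. Among per-decision rules with bounded traces, the repaired algorithm has the largest stability region and, up to a universal constant, the smallest approximation factor. Below each threshold we prove a finite-sample bound that needs no stationarity, mixing or conditioning assumption.

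## 1. Introduction

An agent that learns off-policy can evaluate one policy from data collected by another. Multi-step returns make this more accurate, but they must be corrected for the difference between the policies, and products of importance ratios can have enormous variance. Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016) replace the ratios by coefficients no larger than one. With tabular values, they converge however far apart the policies are.

Touati et al. (2018) showed that this guarantee fails with linear function approximation. Their counterexample uses policies far enough apart to destabilize one-step temporal-difference (TD) learning too. They also derived gradient versions, GTB and GRetrace, which converge to the projected fixed point whenever it is unique. This leaves three questions. How much mismatch can the original algorithms tolerate? When is the fixed point worth finding? Is the instability inherited from one-step TD, or does cutting the traces contribute to it?

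We show that a variational problem involving a *single action choice* answers all three. Its sign decides stability over all environments and features, and a ratio of its moments is the exact worst-case approximation factor. For the usual traces we solve it in closed form. The solution shows that cutting traces is itself a cause of divergence. Up to a constant, Retrace tolerates no more mismatch than a trace with no off-policy correction at all.

The same analysis identifies a remedy: each state-action pair should be updated in proportion to how much the return bootstraps from it. The resulting algorithm keeps the bounded traces of Retrace and needs no second weight vector.

## 2. Background and notation

We consider a finite Markov decision process (MDP) with discount $\gamma\in(0,1)$ and rewards $r(s,a)$. Action sets may depend on the state. The target policy is $\pi$, the behavior policy satisfies $\mu(a|s)>0$, and $\rho=\pi/\mu$. The action values solve $Q^\pi=r+\gamma P^\pi Q^\pi$. We approximate them by $Q_\theta=\Phi\theta$, where $\Phi$ has rows $\phi(s,a)^\top$. A subscript $k$ on a function denotes its value at $(s_k,a_k)$.

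**Off-policy learning.** We study the on-line updates
$$
e_k=c_ke_{k-1}+m_k\phi_k,\qquad \theta_{k+1}=\theta_k+\alpha_k\delta_ke_k, \tag{1}
$$
where $e_{-1}=0$ and $\delta_k=r_k+\gamma\mathbb E_\pi Q_{\theta_k}(s_{k+1},\cdot)-Q_{\theta_k}(s_k,a_k)$. Here $c(s,a)\ge0$ is the trace decay and $m(s,a)>0$ is a weight. The family of Munos et al. (2016) has $m\equiv1$ and $c=\lambda\gamma\kappa$, with $\lambda\in[0,1]$ and

- $\kappa=\rho$ for importance sampling;
- $\kappa=1$ for $Q^\pi(\lambda)$ (Harutyunyan et al., 2016);
- $\kappa=\pi$ for Tree Backup;
- $\kappa=\min(1,\rho)$ for Retrace.

Throughout, we write $g=\gamma\rho$.

**Profiles.** The *profile* of a state is the list of values $(\mu,\pi,c,m)$ over its actions. A set $\mathcal C$ of profiles describes an algorithm together with a restriction on the policies, such as "Retrace($\lambda$) with $|\rho-1|\le\varepsilon$". A *problem of class* $\mathcal C$ has arbitrary transitions, rewards and features, and all its profiles lie in $\mathcal C$.

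## 3. Instability near the on-policy case

**Assumption 1.** The behavior chain is irreducible and aperiodic, and $\Phi$ has independent columns. We write $\Xi$ for the diagonal matrix of stationary state-action probabilities.

**Assumption 2.** The functions $g,c,m,1/m$ are uniformly bounded on $\mathcal C$, and $\bar c^{\,2}:=\sup_{\mathcal C}\mathbb E_\mu c^2<1$.

The last condition gives the trace finite variance. It always holds for Tree Backup, Retrace and $Q^\pi(\lambda)$. Both assumptions are in force unless stated otherwise.

Let $A\theta+b$ be the stationary mean of $\delta_ke_k$ at a fixed $\theta$. When $A$ is invertible, put $\theta^\star=-A^{-1}b$. Write $D_f$ for the diagonal matrix of a function $f$, and $P^\mu$ for the state-action transition matrix of the behavior policy.

**Proposition 1.** *Let $w_k=e_k-g_ke_{k-1}$ and $L=D_m(I-P^\mu D_c)^{-1}(I-\gamma P^\pi)$. Then*
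$$
A\theta+b=\mathbb E\big[w_k\,(Q^\pi-Q_\theta)_k\big]=\Phi^\top\Xi L\,(Q^\pi-\Phi\theta). \tag{2}
$$

For $m\equiv1$, the second expression is that of Touati et al. (2018). All proofs are in the appendix.

**Counterexamples.** Take one state, two actions, one feature and $m\equiv1$. Then $e_{k-1}$ is independent of $a_k$, and (2) gives
$$
A=\frac{\mathbb E_\mu[(g-c)\phi]\;\mathbb E_\mu\phi}{1-\mathbb E_\mu c}-\mathbb E_\mu\phi^2 .
$$
Let $\gamma=0.99$ and $\lambda=1$.

- For Tree Backup with $\pi=\mu=(0.9,0.1)$ and $\phi=(1,3)$, we get $A\approx0.47>0$. The algorithm is unstable on-policy.
- For Retrace with $\mu=(0.5,0.5)$, $\pi=(0.56,0.44)$ and $\phi=(2,1)$, we get $A\approx0.068>0$.

In the second example $\gamma^2\mathbb E_\mu\rho^2<0.995$. We will see that, for these policies, one-step TD and unclipped importance sampling are stable in every MDP and with all features. The instability comes from the clipping.

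## 4. Exact stability and approximation error

A *mixture* draws an index $i$ from a finite list of profiles in $\mathcal C$, with repetitions allowed, and then draws $a\sim\mu_i$. A *test* is a mixture together with a real function $y(i,a)$ such that $\mathbb Ey^2=1$. For a test, define
$$
u=\frac{y-c}{m},\qquad v=y-g,\qquad (U,V,W)=(\mathbb Eu^2,\ \mathbb Ev^2,\ \mathbb E\,uv).
$$
The two quantities that govern the algorithm are
$$
\Delta=\inf_{\text{tests}}W,\qquad F=\sup_{\text{tests with }W>0}\frac{\sqrt{UV}}{W}.
$$
Neither refers to transitions, rewards or features.

**Proposition 2 (main result).**

1. *If $\Delta>0$, then $F<\infty$, and in every problem of class $\mathcal C$ the matrix $A$ is negative definite and*
$$
\|Q_{\theta^\star}-Q^\pi\|_\Xi\le F\,\min_\theta\|Q_\theta-Q^\pi\|_\Xi. \tag{3}
$$
2. *If $\Delta<0$, some problem of class $\mathcal C$ with one feature and zero rewards has $A>0$. On it, $|\theta_k|\to\infty$ almost surely whenever $\theta_0\neq0$ and $\alpha_k=1/(k+k_0)$ with $k_0$ large enough.*
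3. *No constant smaller than $F$ is valid in (3), even for problems with one feature and $A<0$. If $\Delta\le0$, then $F=\infty$.*

*Sketch of proof.* Along a direction $\theta$, the scalar trace $x_k=\theta^\top e_k$ satisfies
$$
-\theta^\top A\theta=\mathbb E\big[(x_k-c_kx_{k-1})(x_k-g_kx_{k-1})/m_k\big].
$$
Stationarity gives $\mathbb Ex_k^2=\mathbb Ex_{k-1}^2$, so $x_k/x_{k-1}$ behaves like a test. Conversely, any test can be unrolled into an MDP whose trace is a product of independent copies of $y$. ∎

We call a class *stable* if $\Delta>0$ and *unstable* if $\Delta<0$. GTB and GRetrace converge to $\theta^\star$, so $F$ is also their exact approximation factor. It is infinite on every class where the gradient correction is needed to prevent divergence.

**Closed form.** For a mixture, regard $c$ and $g$ as vectors in its $L^2$ space. Define
$$
\Lambda=\sup_{\text{mixtures}}\frac{\|g-c\|+\|g+c\|}{2}.
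$$
For a profile, define the quadratic
$$
P(z)=z^2-(1-\mathbb E_\mu[cg])\,z+\tfrac14\mathbb E_\mu(g-c)^2 .
$$

**Proposition 3.** *Let $m\equiv1$. The three numbers*
$$
-\Delta,\qquad \Lambda-1,\qquad \min_{z\in[0,1]}\ \sup_{\mathcal C}P(z)
$$
*have the same sign. If $\Lambda<1$, then $F=\sup_{\text{mixtures}}1/\cos\psi$, where*
$$
\psi=\arctan\frac{\sqrt{\|c\|^2\|g\|^2-\langle c,g\rangle^2}}{1-\langle c,g\rangle}
+\arctan\frac{\|g-c\|}{\sqrt{(1-\|c\|^2)(1-\|g\|^2)}}. \tag{4}
$$

Geometrically, stability asks that the ball with diameter $[c,g]$ lie inside the unit ball. The angle $\psi$ is the largest angle that this segment subtends from the unit sphere.

The triangle inequality gives $\|g-c\|+\|g+c\|\ge2\|g\|$, with equality only if $c$ is a constant multiple of $g$. So with $m\equiv1$, no finite-variance trace has a larger worst-case stability region than one-step TD, and only importance sampling with a constant $\lambda$ attains equality.

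For importance sampling, put $G=\gamma\sup_{\mathcal C}(\mathbb E_\mu\rho^2)^{1/2}$. Then $\Lambda=G$, and for $G<1$,
$$
F^2=1+\frac{G^2(1-\lambda)^2}{(1-G^2)(1-\lambda^2G^2)}. \tag{5}
$$

**Proposition 4 (thresholds).** *On the class of all on-policy profiles, Tree Backup($\lambda$) is stable if $\lambda^2+4\gamma^2<4$ and unstable if $\lambda^2+4\gamma^2>4$.*

*Now let $0<\varepsilon\le1$ and $\sigma=\sqrt{(1-\gamma^2)(1-\lambda^2\gamma^2)}$. On the class $|\rho-1|\le\varepsilon$:*

1. *Importance sampling is stable for every $\lambda$ if $\varepsilon<\sqrt{1-\gamma^2}/\gamma$.*
2. *$Q^\pi(\lambda)$ is stable if $\varepsilon<\sigma/\gamma$ and unstable if $\varepsilon>\sigma/\gamma$.*
3. *Retrace($\lambda$) is stable if $\varepsilon\le0.8\,\sigma$ and unstable if $\varepsilon\ge5\sigma$.*
4. *For $\gamma\ge0.96$, Retrace(1) is stable if $\varepsilon<\varepsilon^\star$ and unstable if $\varepsilon>\varepsilon^\star$, where*
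$$
\varepsilon^\star=\frac{4(1-\gamma^2)}{5-4\gamma^2}.
$$

For general $\gamma$ and $\lambda$, the exact condition for Retrace is that the two quadratics in (10) be negative at a common point.

For the policies in the counterexample of Touati et al. (2018), both Tree Backup and Retrace have $c=\lambda g/2$ and $\Lambda=\sqrt2\,\gamma$. The threshold is therefore $\gamma=1/\sqrt2$ for every $\lambda$. Their example required $\gamma>5/6$ and a restriction on $\lambda$.

## 5. Stable off-policy algorithms with bounded traces

Suppose $c=\ell g$ with $0\le\ell\le\lambda<1$. The return then bootstraps from $(s,a)$ with weight $1-\ell(s,a)$. We call the trace *balanced* if
$$
m=1-\ell .
$$
Retrace has $\ell=\lambda/\max(1,\rho)$, which gives Algorithm 1. Tree Backup has $\ell=\lambda\mu$, so balancing it requires the behavior probabilities.

> **Algorithm 1: Balanced Retrace($\lambda$), $\lambda<1$**
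>
> Set $e_{-1}=0$. For $k=0,1,\dots$:
> 1. Observe $s_k,a_k,r_k,s_{k+1}$ and set $\ell_k=\lambda/\max(1,\rho_k)$.
> 2. Update the trace: $e_k=\gamma\rho_k\ell_k\,e_{k-1}+(1-\ell_k)\phi_k$.
> 3. Update the parameters: $\theta_{k+1}=\theta_k+\alpha_k\delta_ke_k$.

The decay is still at most $\lambda\gamma$, and the return is unchanged. With tabular features, balancing only multiplies the step-size of each pair by a number in $[1-\lambda,1]$.

**Proposition 5.** *Let $D=1-\gamma^2\sup_{\mathcal C}\mathbb E_\mu\rho^2$.*

1. *Fix an MDP and a pair of policies. If one-step TD has $A$ negative definite for all features, then so does every balanced trace.*
2. *If $D>0$, every class of balanced traces is stable. If its weights lie in $[m_0,m_1]$, then*
$$
F^2\le m_1\left(\frac1D+\frac1{m_0}\right).
$$
3. *If $D<0$, the class is unstable for every choice of $c$ and $m$ satisfying Assumption 2.*
4. *Consider the class $|\rho-1|\le\varepsilon\le1$, with $D=1-\gamma^2(1+\varepsilon^2)>0$. Algorithm 1 with $\lambda=1-D$ has*
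$$
F^2\le2\,(1+\varepsilon/D).
$$
*Every rule with $c\le1$, whatever its weights, has $F^2\ge(1+\varepsilon/D)/29$.*

The condition $c\le1$ is necessary for traces to be bounded on all problems, since an action can be repeated in a one-state MDP.

For example, take $\varepsilon=\sqrt{1-\gamma}$ and let $\gamma\to1$. One-step TD has $F\asymp(1-\gamma)^{-1/2}$. Balanced Retrace has $F\asymp(1-\gamma)^{-1/4}$. Ordinary Retrace with the same $\lambda$ is unstable and has $F=\infty$.

## 6. Convergence Rate Analysis

The tabular theory of Retrace allows the behavior policy to change over time. This remains true with function approximation throughout the stable region. We now drop Assumption 1. The target policy is fixed, but after $s_k$ is observed, the profile used to draw $a_k$ may be chosen from $\mathcal C$ as any function of the past.

**Proposition 6.** *Suppose $\Delta>0$, $\sup_{\mathcal C}\max_a c(a)<1$, $|r|\le1$ and $\|\phi\|\le1$. For every $F'>F$ there are constants $\alpha_\circ,C>0$, depending only on $\mathcal C,\gamma,F'$, with the following property. With $\theta_0=0$ and $\alpha_k=\alpha_\circ/\sqrt T$, for every $\theta$,*
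$$
\mathbb E\sum_{k<T}(Q_{\theta_k}-Q^\pi)_k^2\;\le\;F'^2\,\mathbb E\sum_{k<T}(Q_\theta-Q^\pi)_k^2+C\,(1+\|\theta\|^2)\sqrt T .
$$

The bound concerns the unprojected iterates of (1) along a single trajectory. It does not depend on the number of states or features, on a mixing time, or on any eigenvalue. Its leading constant can be taken arbitrarily close to the exact factor of the fixed point. It covers Tree Backup and Retrace below their thresholds, and Algorithm 1 whenever $D>0$.

## 7. Related Work and Discussion

| Algorithm | Bounded traces | Threshold on $\varepsilon$ | $\gamma=0.99$ | $\gamma=0.999$ |
|---|---|---|---|---|
| One-step TD | yes | $\sqrt{1-\gamma^2}/\gamma$ | 0.142 | 0.045 |
| Importance sampling, finite variance | no | $\sqrt{1-\gamma^2}/\gamma$ | 0.142 | 0.045 |
| $Q^\pi(1)$ | yes | $(1-\gamma^2)/\gamma$ | 0.020 | 0.002 |
| Retrace(1), $\gamma\ge0.96$ | yes | $4(1-\gamma^2)/(5-4\gamma^2)$ | 0.074 | 0.008 |
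| Tree Backup(1), $\gamma>\sqrt3/2$ | yes | unstable on-policy | none | none |
| Balanced Retrace | yes | $\sqrt{1-\gamma^2}/\gamma$ | 0.142 | 0.045 |

*Table 1. Exact stability thresholds over all MDPs and features, for $\lvert\rho-1\rvert\le\varepsilon$.*

**Stability of multi-step methods.** The closest work is Touati et al. (2018), which gave an example of divergence but no criterion and no bound on the approximation error. On-policy divergence with a state-dependent $\lambda$ was known from an example of H. Yu (see Ghiassian et al., 2017), and our Tree Backup example has the same mechanism. Chen and Maguluri (2022) and Lee (2024) give sufficient conditions for stability with long enough returns, at the price of products of ratios or a changed fixed point. Rowland et al. (2020) and Daley et al. (2023) study trace design through tabular contraction.

**Quality of the fixed point.** The on-policy analysis of Tsitsiklis and Van Roy (1997) leads to the factor $(1-\gamma_\lambda^2)^{-1/2}$, with $\gamma_\lambda=\gamma(1-\lambda)/(1-\gamma\lambda)$. Formula (5) with $G=\gamma$ is exact, and it is strictly smaller for $0<\lambda<1$. Yu and Bertsekas (2010) and Scherrer (2010) give bounds for a given instance, the latter through oblique projections. Kolter (2011) showed that the one-step off-policy factor can be unbounded, and Amortila et al. (2023) study optimal factors for independent transitions. Proposition 6 is an off-policy bound in the style of Schapire and Warmuth (1996).

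**Reweighted updates.** Matching updates to bootstrapping is the idea behind emphatic TD (Sutton et al., 2016). On-policy, our balanced trace is the trace of Preferential TD (Anand and Precup, 2021), with preference $1-\ell$. What is new here is its use to offset clipped ratios, with the off-policy guarantees and optimality of Proposition 5. Emphatic TD is stable even when $D<0$, but its weights depend on the history and can have infinite variance (Hallak et al., 2016). Our lower bounds concern coefficients that depend on the current state and action. They are worst-case statements, and a particular problem may be stable beyond the threshold.

**Techniques.** Lemma 1 is a storage-function argument (Willems, 1972), in the spirit of the lossless S-procedure (Megretski and Treil, 1993). The angle in (4) is known in geometry as the visual angle metric (Klén et al., 2014). We derive what we need from both.

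## 8. Conclusion

A one-step variational problem determines the worst-case stability and accuracy of per-decision off-policy traces with linear function approximation. It shows that the cuts which make Tree Backup and Retrace safe with tabular values shrink their stability region with features. Gradient corrections restore convergence past the threshold, but they do not restore accuracy. Weighting each update by the amount of bootstrapping recovers the whole region available to per-decision traces of finite variance.

## A. Proof of Proposition 1

On the two-sided stationary chain, the trace is
$$
e_k=\sum_{j\ge0}c_k\cdots c_{k-j+1}\,m_{k-j}\phi_{k-j}.
$$
By successive conditioning, the $j$-th term has $L^2$ norm $O(\bar c^{\,j})$, so the series converges in $L^2$.

Put $\zeta=Q^\pi-Q_\theta$. Given the history up to $(s_k,a_k)$, the mean of $\delta_k$ is $((I-\gamma P^\pi)\zeta)_k$. This is also the conditional mean of $\zeta_k-g_{k+1}\zeta_{k+1}$. Multiplying by $e_k$ and shifting time in the second term gives $\mathbb E[\delta_ke_k]=\mathbb E[w_k\zeta_k]$. Expanding $e_k$ instead gives $\sum_j\Phi^\top\Xi D_m(P^\mu D_c)^j(I-\gamma P^\pi)\zeta$. ∎

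## B. Proof of Proposition 2

Tests can be mixed, so the set of triples $(U,V,W)$ is convex. By Assumption 2 it is bounded. Also $U$ is bounded away from zero, because $\|y-c\|\ge1-\bar c$.

**Lemma 1.** *Let $q(u,v)$ be a quadratic form with $\mathbb Eq(u,v)\ge0$ for every test. There is $z\in\mathbb R$ such that, for every profile in $\mathcal C$, every real $x^-$ and every function $x(a)$,*
$$
\mathbb E_\mu\, q\Big(\frac{x-cx^-}{m},\ x-gx^-\Big)\ \ge\ z\,\big(\mathbb E_\mu x^2-(x^-)^2\big). \tag{6}
$$

*Proof.* Consider the points $(\mathbb Ey^2-1,\ \mathbb Eq(u,v))$ over all mixtures and all functions $y$, without normalization. They form a convex subset of the plane that misses the ray $\{0\}\times(-\infty,0)$. A separating line cannot be vertical, since the first coordinate takes both signs. Hence $\mathbb Eq\ge z(\mathbb Ey^2-1)$ for some $z$. Taking $y=x/x^-$ gives (6) for $x^-\ne0$. The case $x^-=0$ follows by continuity. ∎

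**Lemma 2.** *Suppose $\Delta>0$ and $f>F$. There is $t>0$ such that $q(u,v)=2fuv-tu^2-v^2/t$ has nonnegative mean for every test. Moreover, for all real $u,v,\zeta$,*
$$
(u-\zeta)^2\le f^2\zeta^2+\frac{2f}{t}\,v(u-\zeta)-\frac{f^2}{t(f^2-1)}\,q(u,v). \tag{7}
$$

*Proof.* Let $K$ be the closure of the set of triples. It is compact and convex, and $\sqrt{UV}\ge W\ge\Delta$ on it. So $1\le F<\infty$, and $\sqrt{V/U}$ stays in a compact interval $I\subset(0,\infty)$.

The function $tU+V/t-2fW$ is convex in $t\in I$ and linear on $K$. At each point of $K$, its minimum over $t$ is $2\sqrt{UV}-2fW\le0$. The minimax theorem gives one $t$ that works on all of $K$.

Expanding shows that the right side of (7) minus the left side equals
$$
\frac{\big((f^2-1)\zeta+u-fv/t\big)^2}{f^2-1}\ \ge 0. \qquad ∎
$$

**Lemma 3.** *For every test there is a sequence of one-feature problems of class $\mathcal C$ in which $e_k$ and $w_k$ are functions of $(s_k,a_k)$ and*
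$$
(\mathbb E\phi_k^2,\ \mathbb Ew_k^2,\ \mathbb E[\phi_kw_k])\to(U,V,W).
$$

*Proof.* Let $\nu$ be the law of the index, discarding indices of probability zero, and fix $N\ge3$. The states are a root $o$, with any profile in $\mathcal C$, and the sequences
$$
s=(i_1,a_1,\dots,i_{n-1},a_{n-1},i_n),\qquad 1\le n\le N.
$$
Such a state has depth $n$ and profile $i_n$. The transitions are as follows.

- From $o$, stay with probability $1/2$, and otherwise move to $(i)$ with $i\sim\nu$.
- From depth $n<N$, action $a$ leads to $(s,a,i)$ with $i\sim\nu$.
- From depth $N$, return to $o$.

The chain is irreducible and aperiodic. Each depth has stationary mass $1/(N+2)$. Given the depth, the pairs $(i_j,a_j)$ are independent draws from the mixture.

Put $x(s,a_n)=\prod_{j\le n}y(i_j,a_j)$ at depths $1\le n<N$, and $x^-(s)=\prod_{j<n}y(i_j,a_j)$ at depths $n\ge2$. Set all other values of $x$ and $x^-$ to zero. Then $x^-(s_{k+1})=x(s_k,a_k)$ on every transition.

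Define $\phi=(x-cx^-)/m$. The process $x_k$ satisfies the trace recursion. Since $\bar c<1$, that recursion has a unique stationary solution in $L^2$. Hence $e_k=x_k$ and $w=x-gx^-$.

At depths $2,\dots,N-1$ we have $\phi=x^-u$ and $w=x^-v$, where $x^-$ is independent of $(u,v)$ and has second moment one. The conditional moments at these depths are exactly $(U,V,W)$. At the root and at depths $1$ and $N$ they are bounded independently of $N$. Let $N\to\infty$. ∎

**Part 1.** For a vector $\vartheta$, put $x_k=\vartheta^\top e_k$, $u_k=\vartheta^\top\phi_k$ and $v_k=\vartheta^\top w_k$. Apply (6) conditionally on the history up to $s_k$, with $x^-=x_{k-1}$. By stationarity, every form $q$ as in Lemma 1 satisfies
$$
\mathbb Eq(u_k,v_k)\ge z(\mathbb Ex_k^2-\mathbb Ex_{k-1}^2)=0. \tag{8}
$$

First take $q=uv-\iota u^2$ with $\iota=\Delta/\sup U>0$. By (2) and (8),
$$
-\vartheta^\top A\vartheta=\mathbb E[u_kv_k]\ge\iota\|\Phi\vartheta\|_\Xi^2 .
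$$
So $A$ is negative definite.

Next fix $\theta$, and take $\vartheta=\theta^\star-\theta$ and $\zeta=Q^\pi-Q_\theta$. Then $u-\zeta=Q_{\theta^\star}-Q^\pi$, and (2) gives $\mathbb E[v_k(u_k-\zeta_k)]=0$. Take expectations in (7), use (8), and let $f\downarrow F$. This proves (3).

**Part 2.** Apply Lemma 3 to a test with $W<0$. For large $N$ we get $A=-\mathbb E[\phi_kw_k]>0$. Start at the root and use zero rewards. Then $\theta_{k+1}=(1+\alpha_k\hat A_k)\theta_k$, where $\hat A_k$ is a function of $(s_k,a_k,s_{k+1})$ with stationary mean $A$.

Choose $k_0$ so that $|\alpha_k\hat A_k|\le1/2$ always. The ergodic theorem and summation by parts give, almost surely,
$$
\log|\theta_n|=\sum_{k<n}\alpha_k\hat A_k+O(1)=(A+o(1))\log n .
$$

**Part 3.** There is nothing to prove if $F=1$. Otherwise take a test with $0<W<\sqrt{UV}$ and the problems of Lemma 3, with moments $(U_N,V_N,W_N)$. Choose $r=(I-\gamma P^\pi)w$, so that $Q^\pi=w$. By (2), $\theta^\star=V_N/W_N$, and
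$$
\|Q_{\theta^\star}-Q^\pi\|_\Xi^2=\frac{V_N(U_NV_N-W_N^2)}{W_N^2},\qquad
\min_\theta\|Q_\theta-Q^\pi\|_\Xi^2=\frac{U_NV_N-W_N^2}{U_N}.
$$
The ratio of these tends to $UV/W^2$, which proves sharpness.

Now suppose $\Delta\le0$. A test with $y\equiv-1$ has $W=W_1>0$ and $V\ge1$. By convexity, for each $\tau\in(0,1)$ there is a test with $W=\tau W_1$. Mix it with the first test, giving the first weight $\tau$. The result has $0<W\le2\tau W_1$ and $V\ge\tau$. Since $U$ is bounded below, $\sqrt{UV}/W\to\infty$ as $\tau\to0$. ∎

## C. Proof of Proposition 3

**Signs.** For a mixture, put $p=\|g-c\|/2$ and $q=\|g+c\|/2$. Then $0\le q-p\le\|c\|\le\bar c$. Since $W=\|y-(g+c)/2\|^2-p^2$,
$$
\min_{\|y\|=1}W=(1-q)^2-p^2=(1-p-q)(1-q+p).
$$
The last factor lies in $[1-\bar c,1]$. So $\Delta$ has the sign of $1-\Lambda$.

The average of $P$ over the mixture is $p^2(1-z)+q^2z-z(1-z)$. For $0<z<1$ this equals
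$$
z(1-z)\Big[\frac{p^2}{z}+\frac{q^2}{1-z}-1\Big].
$$
The infimum of the bracket is $(p+q)^2-1$. If $p+q\ge1$, then $p,q>0$, because $0\le q-p<1$. In that case the infimum is attained, and the endpoint values $p^2$ and $q^2$ are positive. Hence the minimum over $z\in[0,1]$ has the sign of $p+q-1$.

The same holds on the closure of the set of pairs $(p^2,q^2)$, which is compact and convex. The average of $P$ is affine in this pair and convex in $z$. The minimax theorem gives the third sign.

**The factor.** Suppose $\Lambda<1$, so that $\|g\|<1$. The ratio $W/\sqrt{UV}$ is the cosine of the angle between $y-c$ and $y-g$. We maximize this angle over unit vectors $y$, assuming $c\ne g$.

Duplicating a profile if necessary, choose a two-dimensional subspace containing $c$ and $g$, and identify it with $\mathbb C$. Write $y=y_0+n$, where $y_0$ lies on the line through $c$ and $g$ and $n\perp g-c$. Replace $n$ by a vector $n'$ of the same length in the plane, with $n'\perp g-c$ and $\langle y_0,n'\rangle\ge0$. This preserves the distances to $c$ and $g$, and does not decrease $\|y\|$. So it suffices to consider complex $y$ with $|y|\ge1$.

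The map $y\mapsto(y-g)/(y-c)$ sends this region, together with infinity, onto the disc with
$$
\text{center }\ \frac{1-gc^*}{1-|c|^2},\qquad\text{radius }\ \frac{|g-c|}{1-|c|^2},
$$
where $c^*$ is the complex conjugate. We have
$$
|1-gc^*|^2-|g-c|^2=(1-|c|^2)(1-|g|^2)>0, \tag{9}
$$
so the disc misses the origin. The largest absolute argument on it is
$$
|\arg(1-gc^*)|+\arcsin\frac{|g-c|}{|1-gc^*|}.
$$
It is attained on the boundary, where $|y|=1$. By (9), it equals (4). ∎

## D. Proof of Proposition 4

**Tree Backup.** On-policy, $g=\gamma$ and $c\in(0,\lambda\gamma]$. For a constant $c$,
$$
P(z)=\Big(z-\frac{1-\gamma c}{2}\Big)^2-\frac{(1-\gamma^2)(1-c^2)}4 .
$$
This is convex in $c$, and the quadratic of a general profile is an average of such expressions. A single action gives $c=\lambda\gamma$, and uniform policies on many actions give $c\to0$. So $\sup_{\mathcal C}P$ is the maximum of the quadratics for these two values.

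Each of them is negative on an interval. The intervals overlap if
$$
\gamma^2\lambda<\sqrt{1-\gamma^2}\,\big(1+\sqrt{1-\lambda^2\gamma^2}\big),
$$
and their closures are disjoint under the reverse strict inequality. The left side increases with $\lambda$ and the right side decreases. For $\gamma<\sqrt3/2$ the inequality holds at $\lambda=1$. For $\gamma\ge\sqrt3/2$, equality holds at $\lambda=2\sqrt{1-\gamma^2}$, where $\sqrt{1-\lambda^2\gamma^2}=2\gamma^2-1$.

**Parts 1 and 2.** Every mixture has $\mathbb E\rho=1$ and $\mathbb E(\rho-1)^2\le\varepsilon^2$. Equality holds for the *symmetric profile*, with $\mu=(\frac12,\frac12)$ and $\rho=1\pm\varepsilon$. For importance sampling, $\Lambda=\gamma\sqrt{1+\varepsilon^2}$. For $Q^\pi(\lambda)$,
$$
\Lambda=\frac\gamma2\Big(\sqrt{(1-\lambda)^2+\varepsilon^2}+\sqrt{(1+\lambda)^2+\varepsilon^2}\Big).
$$
Thus $\Lambda<1$ says that $(1,\varepsilon)$ lies inside the ellipse with foci $(\pm\lambda,0)$ and semi-major axis $1/\gamma$. This is the condition $\gamma^2+\gamma^2\varepsilon^2/(1-\lambda^2\gamma^2)<1$, or $\varepsilon<\sigma/\gamma$. The same holds with the inequalities reversed.

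**Reduction for Retrace.** For $z\ge0$, the integrand of $P(z)$ is convex in $\rho$ on each of $[1-\varepsilon,1]$ and $[1,1+\varepsilon]$. Spreading $\rho$ to the endpoints of these intervals, while preserving its mean, cannot decrease $P(z)$. The result is a mixture of an on-policy profile and the symmetric profile. Hence $\sup_{\mathcal C}P=\max(P_0,P_\varepsilon)$, where
$$
\begin{aligned}
P_0(z)&=\Big(z-\frac{1-\lambda\gamma^2}{2}\Big)^2-\frac{\sigma^2}4,\\
P_\varepsilon(z)&=P_0(z)+\frac{\gamma^2\varepsilon}{8}\Big[\varepsilon\big(4\lambda z+1+(1-\lambda)^2\big)-2\lambda(2z-1+\lambda)\Big].
\end{aligned} \tag{10}
$$

**Part 3.** At $z=(1-\lambda\gamma^2)/2$ we have $2z-1+\lambda\ge0$ and $4\lambda z+1+(1-\lambda)^2\le3$. So $P_0(z)<0$ and $P_\varepsilon(z)\le-\sigma^2/4+3\varepsilon^2/8$. This is negative for $\varepsilon\le0.8\sigma$.

Now let $5\sigma\le\varepsilon\le1$. Since $1-\gamma^2\le\sigma$, we have $\gamma^2\ge4/5$. Any $z\in[0,1]$ with $P_0(z)\le0$ satisfies $2z-1+\lambda\le\lambda(1-\gamma^2)+\sigma\le2\sigma$. At such a point,
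$$
P_\varepsilon(z)\ge-\frac{\sigma^2}4+\frac{\gamma^2\varepsilon(\varepsilon-4\sigma)}8\ge\frac{\sigma^2}4>0 .
$$
So $\max(P_0,P_\varepsilon)>0$ on all of $[0,1]$.

**Part 4.** Let $\lambda=1$, so that $\sigma=1-\gamma^2$, $P_0(z)=z(z-\sigma)$ and $\varepsilon^\star=4\sigma/(1+4\sigma)$. By (10), $P_\varepsilon(\sigma)$ has the sign of $\varepsilon-\varepsilon^\star$. If $\varepsilon<\varepsilon^\star$, both quadratics are negative just to the left of $\sigma$.

For the converse, $P_\varepsilon'(\sigma)=\sigma-\gamma^2\varepsilon(1-\varepsilon)/2$. At $\varepsilon^\star$ this is negative if $2\gamma^2>(1+4\sigma)^2$, which holds for $\gamma\ge0.96$. For $\varepsilon$ slightly above $\varepsilon^\star$, the convex function $P_\varepsilon$ is therefore positive on $[0,\sigma]$, while $P_0$ is positive on $(\sigma,1]$. The class is unstable. It remains so for larger $\varepsilon$, because the classes are nested. ∎

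## E. Proof of Proposition 5

For a balanced trace, put $h=\ell/(1-\ell)\ge0$, so that $1+h=1/m$.

**Part 1.** We have $I-P^\mu D_c=I-\gamma P^\pi D_\ell=D_m+(I-\gamma P^\pi)D_\ell$. Therefore
$$
L^{-1}=(I-\gamma P^\pi)^{-1}+D_h .
$$
In the $\Xi$ inner product, an invertible operator has a positive definite quadratic form if and only if its inverse does. The hypothesis gives this property for $I-\gamma P^\pi$. Since $h\ge0$, it holds for $L^{-1}$, and so for $L$. Now apply (2).

**Part 2.** In a test, $u=y+hv$ and $2\,\mathbb E[yv]=1-\mathbb Eg^2+V\ge D+V$. Put $Z=\mathbb E[hv^2]$, so that $V+Z=\mathbb E[v^2/m]\ge V/m_1$. Then
$$
2W\ge D+V+2Z\ge (D+Z)+V/m_1\ge2\sqrt{(D+Z)V/m_1}.
$$
In particular $\Delta\ge D/2>0$. Since $h\le1/m_0$, the triangle and Cauchy–Schwarz inequalities give
$$
\sqrt U\le1+\sqrt{Z/m_0}\le\sqrt{(D+Z)(1/D+1/m_0)} .
$$
Combining the two displays bounds $UV/W^2$ as claimed.

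**Part 3.** Some profile has $\|c\|<1<\|g\|$. Choose $\tau\in(0,1)$ such that $y=c+\tau(g-c)$ has norm one. Then $W=-\tau(1-\tau)\mathbb E[(g-c)^2/m]<0$.

**Part 4.** The weights of Algorithm 1 lie in $[1-\lambda,\,1-\lambda+\varepsilon]=[D,D+\varepsilon]$. Part 2 gives the upper bound.

For the lower bound, it suffices to show $F^2\ge\varepsilon/(28D)$, because also $F\ge1$. We may assume $\Delta>0$ and $D\le1/21$, as the claim is immediate otherwise.

Take two copies of the symmetric profile, indexed by a fair sign $i=\pm1$. Let $+$ denote the action with $\rho=1+\varepsilon$. Put $G=\|g\|=\sqrt{1-D}$ and $\eta=\sqrt{D\varepsilon}$, and use the test
$$
y=y_0+\sqrt2\,\eta\, i\,\mathbf 1\{a=+\},\qquad y_0=\sqrt{1-\eta^2}\;g/G .
$$
Let $u_0=(y_0-c)/m$ and $v_0=y_0-g$. Since $i$ has mean zero,
$$
U\ge\|u_0\|^2,\qquad V\ge\eta^2,\qquad W=\langle u_0,v_0\rangle+\eta^2/m(+).
$$

Because $G\le\sqrt{1-\eta^2}\le1$, we have $\|v_0\|\le1-G\le D$. Also
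$$
\frac{g(+)}{G}=\frac{1+\varepsilon}{\sqrt{1+\varepsilon^2}}\ge\sqrt{1+\varepsilon}\ge1+0.4\varepsilon .
$$
Hence $y_0(+)\ge(1-D\varepsilon)(1+0.4\varepsilon)\ge1+\varepsilon/3$. As $c\le1$, this gives $\|u_0\|\ge\varepsilon/(3\sqrt2\,m(+))$. Therefore
$$
\frac1F\le\frac{W}{\sqrt{UV}}\le\frac D\eta+\frac{3\sqrt2\,\eta}{\varepsilon}=(1+3\sqrt2)\sqrt{D/\varepsilon}.
$$
Finally, $(1+3\sqrt2)^2<28$. ∎

## F. Proof of Proposition 6

Fix $f\in(F,F')$. Take $q$ and $t$ from Lemma 2, and $z$ from Lemma 1. Write $\alpha=\alpha_\circ/\sqrt T$, with $\alpha_\circ\le1$. Until $\alpha_\circ$ is chosen at the end, constants $C$ and $O(\cdot)$ depend only on $\mathcal C,\gamma,f$.

Let $\vartheta_k=\theta_k-\theta$ and $\zeta=Q^\pi-Q_\theta$, and define
$$
x_k=\vartheta_k^\top e_k,\qquad x_k^-=\vartheta_k^\top e_{k-1},\qquad u_k=\vartheta_k^\top\phi_k,\qquad v_k=x_k-g_kx_k^- .
$$
Then $x_k=c_kx_k^-+m_ku_k$, and the prediction error is $E_k=u_k-\zeta_k$. Put
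$$
R^2=1+\|\theta\|^2,\qquad S=\mathbb E\sum_{k<T}\zeta_k^2,\qquad Y=R^2+\max_{k\le T}\mathbb E\|\vartheta_k\|^2 .
$$
The traces are bounded and $|\zeta|\le CR$. Also $\|\vartheta_{k+1}-\vartheta_k\|\le C\alpha(R+\|\vartheta_k\|)$, so $Y$ is finite. Fix $n\le T$.

**The update.** By the Bellman equation, as in Appendix A,
$$
\mathbb E[x_k\delta_k]=\mathbb E\big[-x_kE_k+g_{k+1}x_k(\vartheta_k^\top\phi_{k+1}-\zeta_{k+1})\big].
$$
Replacing $\vartheta_k$ by $\vartheta_{k+1}$ in the second term turns it into $g_{k+1}x_{k+1}^-E_{k+1}$, at a cost $O(\alpha Y)$ in expectation. Sum over $k<n$. Since $x_0^-=0$ and the last boundary term is $O(Y)$,
$$
\sum_{k<n}\mathbb E[x_k\delta_k]=-\sum_{k<n}\mathbb E[v_kE_k]+O\big((1+\alpha T)Y\big).
$$
Moreover $\|\vartheta_{k+1}\|^2-\|\vartheta_k\|^2=2\alpha x_k\delta_k+\alpha^2\delta_k^2\|e_k\|^2$. Therefore
$$
\sum_{k<n}\mathbb E[v_kE_k]\le\frac{R^2-\mathbb E\|\vartheta_n\|^2}{2\alpha}+C(1+\alpha T)Y. \tag{11}
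$$

**The storage inequality.** The profile, $\vartheta_k$ and $x_k^-$ are all determined before $a_k$ is drawn, so (6) applies conditionally. Since $\mathbb E|x_k^2-(x_{k+1}^-)^2|\le C\alpha Y$, telescoping gives
$$
\sum_{k<n}\mathbb Eq(u_k,v_k)\ge z\sum_{k<n}\mathbb E\big[x_k^2-(x_k^-)^2\big]\ge-C(1+\alpha T)Y. \tag{12}
$$

**Conclusion.** Sum (7) over $k<n$ and insert (11) and (12):
$$
\sum_{k<n}\mathbb EE_k^2+\frac{f}{t\alpha}\,\mathbb E\|\vartheta_n\|^2\le f^2S+\frac{CR^2}{\alpha}+C(1+\alpha T)Y. \tag{13}
$$
Drop the first term and maximize over $n$. Since $\alpha+\alpha^2T\le2\alpha_\circ$, we get $Y\le C(R^2+\alpha S)+C\alpha_\circ Y$. For small $\alpha_\circ$ it follows that $Y\le C(R^2+\alpha S)$. Substituting this in (13) with $n=T$ gives
$$
\sum_{k<T}\mathbb EE_k^2\le(f^2+C\alpha_\circ)\,S+CR^2\big(\alpha^{-1}+1+\alpha T\big).
$$
Choose $\alpha_\circ$ small enough that also $f^2+C\alpha_\circ\le F'^2$. ∎
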